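# How Many Trainings Do Pruning Masks Need? Tight Worst-Case Oracle Bounds at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-Train-Once (ATO) prunes a network during training by letting a controller choose which parameter groups are penalized. Its $\tilde O(\varepsilon^{-4})$ guarantee treats the controller's mask as frozen. We determine how far such a guarantee extends to many masks, for one smooth nonconvex loss with bounded-variance gradients in unrestricted dimension. Our results hold when the accuracy $\varepsilon$ is at most a problem-dependent constant divided by the number $N$ of groups.

First, finding a stationary point for every mask in a family costs, up to absolute constants, as many training runs as the size of the family's largest antichain. Thus all masks together cost $\Theta(2^N/\sqrt N)$ runs, and each mask of a given size costs a run of its own. Second, if a controller deletes $K$ groups one at a time and the optimizer sees $h$ masks at a time, following the controller costs $\Theta(K/h)$ runs. Both lower bounds hold for all randomized algorithms, and warm-started proximal SGD attains them.

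## 1. Introduction

One-shot structural pruning aims to replace pre-training, pruning and fine-tuning by a single run [2]. In ATO, Wu et al. [1] let a controller revise the pruning mask during this run. They prove a rate $\tilde O(T^{-1/4})$ for the gradient mapping, but their proof regards the regularizer as static. For one mask, the rate is optimal up to the logarithm [5]. The remaining room for improvement concerns the feature that distinguishes ATO: the mask moves.

One might hope that additional masks are cheap. The loss never changes, the penalties are known exactly, and each query returns a gradient of the whole dense model. Two masks may also share almost all their groups. We show that, at high accuracy, the worst-case saving depends only on which masks contain which others, and on when the optimizer learns them.

Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\lambda$ the penalty strength. One *training run* means

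$$Q_1=\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$

queries, the optimal order for one mask. For $\varepsilon\le c_0\min\{\lambda,\sqrt{L\Delta}\}/N$, with $c_0$ an absolute constant, our contributions are the following.

1) We find the oracle complexity of **every** family of masks. It is $\Theta(Q_1)$ times the width of the family under inclusion. The lower bound can be exponential in $N$, although all masks share one loss.

2) We find the value of advance notice. A schedule of $K$ single-group deletions with lookahead $h$ costs $\Theta(K/h)$ runs. A schedule that only adds groups costs $\Theta(1)$ runs with no notice.

3) We show that ATO's rate cannot extend to arbitrary mask schedules, for any optimizer. With $O(\log T)$ groups and a schedule known in advance, the average Euclidean gradient mapping can be $\Omega(1/\log T)$ after $T$ queries.

**Table 1.** Optimal worst-case cost in the accuracy range above.

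| Masks that need a stationary point | Training runs |
|---|---|
| One mask (known [4, 5, 6]) | $\Theta(1)$ |
| Any known family $\mathcal W$ | $\Theta(\operatorname{width}\mathcal W)$ |
| $K$ distinct masks of equal size | $\Theta(K)$ |
| All masks on $N$ groups | $\Theta(2^N/\sqrt N)$ |
| Groups added online | $\Theta(1)$ |
| $K$ groups deleted online, lookahead $h$ | $\Theta(K/h)$ |

## 2. Related Works

OTO [2] and ATO [1] train with group-sparse penalties. Once-for-all training [3] seeks many subnetworks from one run, and Mohtashami et al. [11] give convergence guarantees for masked SGD. For a single nonconvex objective, Carmon et al. [4] and Arjevani et al. [5] prove the tight noiseless and stochastic lower bounds. Ghadimi et al. [6] give the upper bound for composite objectives. To our knowledge, $\Omega(Q_1)$ was also the best lower bound available for a family of masks. Simply adding independent hard functions does not improve it, because they must share the gap $\Delta$.

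The closest work on moving objectives concerns local regret [7, 8]. Guan et al. [9] prove matching bounds with one gradient per round. Hallak [10] shows that sublinear regret in the gradient mapping requires temporal regularity. In those lower bounds the smooth loss changes, so the adversary can supply a new unknown function. Here the unknown function is fixed, and the algorithm may query any part of it at any time.

We borrow several tools. The basic hard function and its radial soft projection come from [4]. Bernoulli noise on its next coordinate, with a smoothed indicator, comes from [5]. Random hidden directions come from [12, 4]. Warm starts along decreasing penalties are standard [13], and partitions of unity whose squares sum to one are familiar from localization formulas [16]. Our new ingredient is a way to let the mask choose among exponentially many hard functions, at only a constant-factor cost in gap, smoothness and variance.

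## 3. Proposed Method

### 3.1 Masks and Controllers

The weights $z$ are divided into $N\ge2$ groups $[z]_1,\dots,[z]_N$ of arbitrary finite dimensions. A *mask* is a nonempty set $S\subseteq[N]$ of kept groups. ATO's objective for this mask is

$$\mathcal J_S=\mathcal L+\mathcal R_S,\qquad \mathcal R_S(z)=\lambda\sum_{g\notin S}\|[z]_g\|. \tag{1}$$

**Assumption 1.** A query at $z$ returns a sample loss $\mathcal L(z;\xi)$ and its gradient, for a fresh independent $\xi$. Both are unbiased, and $\mathbb E\|\nabla\mathcal L(z;\xi)-\nabla\mathcal L(z)\|^2\le\sigma^2$, where $\sigma\ge0$.

**Assumption 2.** The gradient $\nabla\mathcal L$ is $L$-Lipschitz. A point $z_0$ is given with $\mathcal J_S(z_0)-\inf\mathcal L\le\Delta$ for every mask $S$.

An *antichain* is a family of masks none of which contains another. The *width* of a family is the size of its largest antichain.

We model a controller by a *schedule* $S_1,\dots,S_K$ that is fixed before the run and disclosed gradually. With *lookahead* $h\ge1$, the algorithm has seen $S_1,\dots,S_{\min\{K,t+h-1\}}$ when it must output weights for $S_t$. The next mask is disclosed after this output.

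### 3.2 Training Along Chains

If $S\subseteq S'$, then $\mathcal J_{S'}\le\mathcal J_S$ everywhere. Algorithm 1 therefore spends the gap $\Delta$ only once along an increasing chain. Its stopping rule avoids a logarithmic factor in the batch size.

> **Algorithm 1** (input: masks $S_1\subsetneq S_2\subsetneq\cdots$)
>
> Set $z=z_0$, $\delta=10^{-5}$ and $b=\lceil1+4\sigma^2/(\delta\varepsilon^2)\rceil$. For each mask $S$ in turn:
>
> 1. Average $b$ stochastic gradients at $z$ to obtain $\widehat\nabla$.
> 2. Let $z'=\operatorname{prox}_{\mathcal R_S/(2L)}\big(z-\widehat\nabla/(2L)\big)$. Call the step *short* if $L\|z'-z\|\le\varepsilon/6$, and *long* otherwise. Set $z\leftarrow z'$.
> 3. Repeat 1–2 until at least half of the steps taken for $S$ are short.
> 4. Output the endpoint of a uniformly random short step taken for $S$. Keep the current $z$ for the next mask.

### 3.3 The Hard Loss

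Our lower bounds give each group one scalar *address* coordinate. The loss pushes these coordinates upward, while the penalty holds down those outside the mask. Hence a stationary point must spell out its mask. Smooth gates read the address and switch on hidden hard functions. For an antichain, the gates can be made disjoint, so each query helps only one mask.

For a deletion schedule, the algorithm could try to stop between two addresses. We prevent this with overlapping gates whose squares sum to one. Each hard function is rescaled so that every such mixture remains hard. Section 6 gives the construction.

## 4. Convergence and Complexity Analysis

### 4.1 Convergence Metric

**Definition 1.** A point $z$ is *$\varepsilon$-stationary for $S$* if there are $z^+$ and $\zeta\in\partial\mathcal R_S(z^+)$ with

$$\|z^+-z\|\le\varepsilon/L,\qquad\|\nabla\mathcal L(z)+\zeta\|\le\varepsilon. \tag{2}$$

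Our lower bounds hold for this weak notion, and Algorithm 1 achieves it with $z^+=z$.

The definition covers ATO's gradient mapping $\mathcal P=(z-z^+)/\eta$, where $z^+$ is the exact proximal gradient step in a metric $A\succ0$. Indeed, $A\mathcal P\in\nabla\mathcal L(z)+\partial\mathcal R_S(z^+)$. If $A\preceq\kappa I$ and $\eta\le\kappa/L$, then $\|\mathcal P\|\le\varepsilon/\kappa$ implies (2).

An algorithm *serves* a mask if, on every instance, its output for that mask is $\varepsilon$-stationary with probability at least $0.9$. Different masks may receive different weights. The *cost* is the worst-case expected number of queries. Algorithms may be randomized and have unlimited memory and computation.

### 4.2 Main Results

Let $c_0>0$ be a sufficiently small absolute constant. Both theorems use Assumptions 1–2 and the condition

$$0<\varepsilon\le c_0\,\frac{\min\{\lambda,\sqrt{L\Delta}\}}{N}. \tag{3}$$

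Their implied constants are absolute. All proofs are in Section 6.

**Theorem 1 (Width).** *Under (3), for every nonempty family $\mathcal W$ of masks known in advance, the optimal cost of serving all its masks is*

$$\Theta\big(\operatorname{width}(\mathcal W)\,Q_1\big).$$

*The optimal cost of serving every schedule of $K$ masks from $\mathcal W$, with any lookahead, is $\Theta(\min\{K,\operatorname{width}\mathcal W\}\,Q_1)$.*

**Remark 1 (Complexity).** By Sperner's theorem [15], the family of all masks has width $\binom N{\lfloor N/2\rfloor}=\Theta(2^N/\sqrt N)$. If adding a group strictly increases FLOPs, then masks with equal FLOPs form an antichain. So do the maximal masks within a FLOPs budget. For these natural targets of a controller, training each mask from scratch is worst-case optimal up to a constant.

**Theorem 2 (Lookahead).** *Assume (3) and $1\le h\le K\le N-1$. Consider schedules in which $S_0=[N]$ and each $S_t$ is obtained from $S_{t-1}$ by deleting one group. The optimal cost of serving $S_1,\dots,S_K$ with lookahead $h$ is*

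$$\Theta\big((K/h)\,Q_1\big).$$

*For schedules that only add groups, the optimal cost is $\Theta(Q_1)$, even with $h=1$.*

**Corollary 1 (ATO's metric).** *Let $\sigma>0$. Fix a schedule of length $T$ that uses $K$ pairwise incomparable masks, each $T/K$ times. Suppose an algorithm knows the schedule, makes at most $T$ queries, and outputs $z_1,\dots,z_T$. Let $\mathcal P_t$ be the gradient mapping of $\mathcal J_{S_t}$ at $z_t$, with $A=I$ and $0<\eta_t\le1/L$. For an absolute constant $c>0$, some instance satisfying Assumptions 1–2 has*

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal P_t\|\ge c\min\Big\{\Big(\frac{KL\Delta\sigma^2}{T}\Big)^{1/4},\ \frac\lambda N,\ \frac{\sqrt{L\Delta}}N\Big\}.$$

Taking $K=T$ masks of equal size on $N=O(\log T)$ groups gives $\Omega(1/\log T)$ for fixed $L,\Delta,\sigma,\lambda$.

**Remark 2 (Scope).** Some condition like (3) is necessary. If $\varepsilon\ge2\lambda\sqrt N$, any point with $\|\nabla\mathcal L\|\le\varepsilon/2$ is $\varepsilon$-stationary for every mask. We do not determine the complexity in the intermediate range.

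The hard losses are synthetic, and their dimension can be exponential in $N$. We do not claim that ATO's learned controller produces the hard schedules. If only the final mask must be served, one run suffices, in agreement with the frozen-mask analysis of [1].

## 5. Conclusion

Under the smoothness and variance assumptions used for ATO, and at accuracy (3), the worst-case number of training runs needed for a family of masks is proportional to its width. Training once is therefore possible, up to constants, exactly for families of bounded width. Even a nested family costs $\Theta(K/h)$ runs when it is disclosed through $K$ deletions with lookahead $h$. A better guarantee for all masks along a schedule must use further structure of the loss or the controller.

## 6. Theoretical Analysis

The letter $C$ denotes absolute constants that may change from line to line. Norms are Euclidean or operator norms.

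### 6.1 The Upper Bound

**Lemma 1.** *Under (3), Algorithm 1 serves every mask in an increasing chain at total cost $O(Q_1)$.*

*Proof.* For one step, put $d=z'-z$ and $e=\widehat\nabla-\nabla\mathcal L(z)$. Optimality of the proximal step gives $\zeta:=-\widehat\nabla-2Ld\in\partial\mathcal R_S(z')$. Smoothness, convexity of $\mathcal R_S$ and Young's inequality give

$$\|\nabla\mathcal L(z')+\zeta\|\le3L\|d\|+\|e\|, \tag{4}$$

$$\mathcal J_S(z')-\mathcal J_S(z)\le-\langle e,d\rangle-\tfrac32L\|d\|^2\le-L\|d\|^2+\frac{\|e\|^2}{2L}. \tag{5}$$

Conditionally on the past, $\mathbb E\|e\|^2\le\delta\varepsilon^2/4$.

*Cost.* Let $\tau$ be the total number of steps, and let $\Lambda_j$ count the long steps among the first $\tau\wedge j$. The chain has at most $N$ masks, so the stopping rule gives $\tau\wedge j\le2\Lambda_j+N$. Passing to a larger mask cannot increase the objective. Summing (5) therefore yields

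$$\frac{\varepsilon^2}{36L}\,\mathbb E\Lambda_j\le\Delta+\frac{\delta\varepsilon^2}{8L}\,\mathbb E(\tau\wedge j).$$

Combining these inequalities and letting $j\to\infty$ gives $(1-9\delta)\mathbb E\tau\le72L\Delta/\varepsilon^2+N$. By (3), $b\,\mathbb E\tau=O(Q_1)$.

*Correctness.* Fix a mask, and call a step *bad* if $\|e\|>\varepsilon/2$. Each step is bad with conditional probability at most $\delta$. By (4), a short step that is not bad ends at an $\varepsilon$-stationary point.

Let $Z_j$ count the bad steps among the first $j$ steps for this mask, with none counted after stopping. At stopping, at least half of the steps are short. The failure probability is thus at most $2\,\mathbb E\sup_jZ_j/j$.

Let $\iota_j$ be the indicator that step $j$ is bad, minus its conditional mean. Put $Y_j=\sum_{i\le j}\iota_i/i$. Since $\sum_{i\le j}\iota_i=jY_j-\sum_{i<j}Y_i$, we have $Z_j/j\le\delta+2\sup_i|Y_i|$. Doob's inequality gives $\mathbb E\sup_iY_i^2\le4\delta\sum_ii^{-2}$. Hence the failure probability is at most $2\delta+11\sqrt\delta<0.1$. ∎

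### 6.2 One Hard Block

Fix an integer $n\ge20N^2$ and $p\in(0,1]$, and set

$$r=230\sqrt n,\qquad q=\lfloor n/(4p)\rfloor\ge5N^2.$$

Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-y^2/2}\,dy$. For $u\in\mathbb R^n$, with the convention $u_0=1$, define

$$F=\sum_{i=1}^n\ell_i,\qquad\ell_i(u)=\Psi(-u_{i-1})\Phi(-u_i)-\Psi(u_{i-1})\Phi(u_i).$$

These functions are smooth, with $|\ell_i|\le12$ and $\|\nabla\ell_i\|\le C$. Both $\ell_i$ and $\nabla\ell_i$ vanish when $|u_{i-1}|\le1/2$.

**Lemma 2** ([4]; see [5, Lemma 2]). *The gradient of $F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$. If $|u_n|\le1$, then some $j$ satisfies $|u_j|\le1$ and $|\partial_jF(u)|\ge1$.*

In particular, $|F|\le r^2/1000$ and $\|\nabla F\|\le r/10$.

**Cutoffs.** Fix a smooth nonincreasing function $\beta$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. For a nonempty closed convex set $B$, let $\chi_B(y)=\beta(\operatorname{dist}(y,B))$. Its gradient is bounded and Lipschitz with absolute constants. Indeed, $\chi_B$ is constant within distance $1/8$ of $B$. Elsewhere, the gradient of the distance is the normalization of the $1$-Lipschitz map $y\mapsto y-\operatorname{proj}_B(y)$, whose norm is at least $1/8$.

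**Noise.** Let $B_i=\{u:|u_k|\le1/4\text{ for all }k\ge i\}$. For $\xi\sim\operatorname{Bernoulli}(p)$, put

$$H=\sum_i\chi_{B_i}\ell_i,\qquad F_\xi=F+(\xi/p-1)H.$$

The $i$th summand of $H$ has nonzero value or gradient only if $|u_{i-1}|>1/2$ and $|u_k|<1/2$ for all $k\ge i$. At most one $i$ qualifies, so $|H|\le C$ and $\|\nabla H\|\le C$.

For $0\le k<n$, on the open set $O_k=\{u:|u_i|<1/4\text{ for all }i>k\}$, we have

$$F_\xi=\sum_{i\le k}\big(1+(\xi/p-1)\chi_{B_i}\big)\ell_i+(\xi/p)\,\ell_{k+1}. \tag{6}$$

On $O_k$ the cutoffs do not depend on coordinates beyond $k$. Thus $F_\xi$ depends there only on the first $k+\xi$ coordinates.

**Hidden directions.** Let $U\in\mathbb R^{n\nu\times n}$ have columns $U_1,\dots,U_n$ supported on disjoint sets of $\nu$ coordinates. The nonzero entries are independent and uniform on $\{\pm\nu^{-1/2}\}$, so the columns are orthonormal. For $(s,x)\in\mathbb R\times\mathbb R^{n\nu}$, define

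$$\rho=\sqrt{s^2+\|x\|^2},\qquad u=\frac{rU^\top x}{\rho},\qquad f(s,x)=s^2\Big(\frac{F(u)}{r^2}-1\Big), \tag{7}$$

with $f(0,0)=0$. Define $f_\xi$ in the same way from $F_\xi$.

**Lemma 3.** *For every $U$, the following hold.*

*(a) The gradient of $f$ is $C$-Lipschitz. For $s\ge0$,*
$$-2s^2\le f\le0,\qquad-3s\le\partial_sf\le0,\qquad|\langle x,\nabla_xf\rangle|\le s^2.$$

*(b) The function $f_\xi$ is continuously differentiable and vanishes with its gradient at $s=0$. Moreover, $\mathbb Ef_\xi=f$ and*
$$\mathbb E\|\nabla f_\xi-\nabla f\|^2\le C(s/r)^2(1-p)/p.$$

*(c) If $s>0$ and $|u_n|\le1$, then $\|\nabla_xf+x/5\|\ge s/(2r)$.*

*Proof.* (a) The function $y\mapsto F(rU^\top y)/r^2$ has value, gradient and Hessian bounded by $C$. The first two derivatives of $(s,x)\mapsto x/\rho$ are bounded by $C$ at points with $\rho=1$. Hence $\|\nabla^2f\|\le C$ at these points. Since $f$ is positively homogeneous of degree two, this bound holds everywhere off the origin, and $\nabla f$ extends continuously by zero at the origin. So $\nabla f$ is $C$-Lipschitz.

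Differentiation gives

$$\partial_sf=2s\Big(\frac F{r^2}-1\Big)-\frac{s^3}{r^2\rho^2}\langle\nabla F,u\rangle,\qquad\nabla_xf=\frac{s^2}{r\rho}\Big(I-\frac{xx^\top}{\rho^2}\Big)U\nabla F.$$

Since $\|u\|\le r$, the last term of $\partial_sf$ has magnitude at most $s/10$. Also $\|\nabla_xf\|\le s^2/(10\rho)$. The stated inequalities follow.

(b) We have $f_\xi-f=(\xi/p-1)s^2H(u)/r^2$. The Jacobian of $u$ has norm at most $r/\rho$, so the gradient of $s^2H(u)/r^2$ has norm at most $C|s|/r$. The claims follow from this, the formulas in (a), and $\mathbb E(\xi/p-1)^2=(1-p)/p$.

(c) If $\|x\|\ge s/2$, then

$$\|\nabla_xf+x/5\|\ge\frac s{10}\Big(1-\frac2{\sqrt5}\Big)\ge\frac s{2r}.$$

Otherwise $\theta:=\rho/s$ lies in $[1,\sqrt5/2]$ and $\|u\|\le r/2$. For the index $j$ from Lemma 2,

$$\frac rs\Big\langle U_j,\nabla_xf+\frac x5\Big\rangle=\frac1\theta\Big(\partial_jF-\frac{u_j\langle u,\nabla F\rangle}{r^2}\Big)+\frac{\theta u_j}5.$$

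This has magnitude at least $0.95/\theta-\theta/5>1/2$. ∎

### 6.3 Many Blocks in One Loss

A *gate system* consists of:

- an index set $V$ with $|V|\le3^N$;
- a *home* group for each $v\in V$;
- a map $G:\mathbb R^N\to[0,\infty)^V$ with $\|G\|\le1$, whose Jacobian $DG$ is bounded by $C$ and is $C$-Lipschitz.

Group $g$ of the weights $z$ consists of a scalar $a_g$ and the vectors $x_v\in\mathbb R^{n\nu}$ whose home is $g$. Put $M=r^2/N\ge r$ and $\alpha=a/M$. Fix a smooth $\varphi$ with $-1\le\varphi'\le0$, such that $\varphi(t)=-t$ for $t\le4$ and $\varphi$ is constant on $[5,\infty)$.

Draw independent matrices $U^v$, let $f^v$ be the corresponding blocks, and define

$$\mathcal L(z)=M\sum_{g=1}^N\varphi(\alpha_g)+\sum_{v\in V}\Big[f^v\big(rG_v(\alpha),x_v\big)+\frac{\|x_v\|^2}{10}\Big]. \tag{8}$$

The sample loss replaces every $f^v$ by $f^v_\xi$, using one common $\xi$. The initial point is $z_0=0$.

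**Lemma 4.** *There are absolute constants $L_0,\sigma_0\ge1$ such that (8) is $L_0$-smooth, has gap at most $7r^2$, and has gradient variance at most $\sigma_0^2(1-p)/p$. Also $|\partial_{a_g}\mathcal L|\le CN$.*

*Proof.* The separable function $\bar f(s,x)=\sum_vf^v(s_v,x_v)$ has a $C$-Lipschitz gradient. The Jacobian of $s(a)=rG(a/M)$ has norm at most $Cr/M\le C$ and Lipschitz constant at most $Cr/M^2$. By Lemma 3(a), $\|\nabla_s\bar f\|\le3\|s\|\le3r$ at $s=s(a)$.

The chain rule now gives smoothness $C+Cr^2/M^2\le C$ and $|\partial_{a_g}\mathcal L|\le1+Cr^2/M\le CN$. The variance bound follows from Lemma 3(b), the Jacobian bound and $\sum_vG_v^2\le1$. Finally, $\mathcal J_S(0)=\mathcal L(0)\le0$ and $\mathcal L\ge-5NM-2r^2=-7r^2$. ∎

Say that $z$ *touches* $v$ if $G_v(\alpha)>0$. Say that it *solves* $v$ if, in addition, $|u^v_n|>1$, where $u^v$ is the vector in (7) for block $v$. For the unscaled loss (8), call $z$ *stationary for $S$* if (2) holds with both right-hand sides replaced by $1/4$.

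**Lemma 5.** *There is an absolute constant $\lambda_0$ with the following property. If $\lambda\ge\lambda_0N$ and $z$ is stationary for $S$, then:*

*(a) $|\alpha_g|\le1/4$ for every $g\notin S$.*

*(b) If $I\subseteq S$, $|I|\in\{1,2\}$, and $DG(\alpha)\mathbf 1_I\ge0$ componentwise, then $\alpha_g>4$ for every $g\in I$.*

*(c) If $\|G(\alpha)\|=1$ and every touched block has its home in $S$, then $z$ solves some block.*

*Proof.* (a) Suppose that $w:=\|[z]_g\|>M/4$. Then $w>1$ and $r^2<4Nw$. Lemmas 3(a) and 4 give

$$\langle[\nabla\mathcal L]_g,[z]_g\rangle\ge-CNw-r^2\ge-(C+4)Nw.$$

Since $\|z^+-z\|\le1/4$, we have $[z^+]_g\ne0$. Thus $[\zeta]_g=\lambda[z^+]_g/\|[z^+]_g\|$, and

$$\langle[\zeta]_g,[z]_g\rangle\ge\lambda(w-1/2)\ge\lambda w/2.$$

Stationarity then forces $\lambda/2-(C+4)N\le1/4$, which is false for large $\lambda_0$. So $|a_g|\le w\le M/4$.

(b) The subgradient $\zeta$ vanishes on kept groups. Hence the restriction of $\nabla\mathcal L$ to those groups has norm at most $1/4$. Since $\partial_sf^v\le0$, the hypothesis gives

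$$\sum_{g\in I}\partial_{a_g}\mathcal L\le\sum_{g\in I}\varphi'(\alpha_g).$$

If some $g\in I$ has $\alpha_g\le4$, the right side is at most $-1$. But the left side is at least $-\sqrt2/4$.

(c) If no block is solved, Lemma 3(c) shows that the gradient on kept groups has squared norm at least $\sum_vG_v^2/4=1/4$. This exceeds $1/16$. ∎

**Lemma 6.** *For sufficiently large $\nu$ and every algorithm, the following event $\mathcal E$ has probability at least $0.99$: no block is solved by any of the first $q$ queries that touch it.*

*Proof.* Fix $v$. By Lemma 3(b), the answer to a query that does not touch $v$ does not involve $U^v$. We may draw the oracle's coins from two independent sequences, using $\xi_1,\xi_2,\dots$ for queries that touch $v$ and the other sequence for the rest. Put $k_t=\sum_{j<t}\xi_j$. Then

$$\Pr(k_{q+1}\ge n)\le e^{-n}\big(1+p(e-1)\big)^q\le e^{-n/2}.$$

Condition on both coin sequences, with $k_{q+1}<n$. Condition also on the algorithm's seed and on all matrices other than $U^v$.

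Consider a modified run in which, for $t\le q$, the $t$th query touching $v$ is answered with all columns of $U^v$ beyond $k_{t+1}$ replaced by zero. In this run, the $t$th touching query, if it exists, is determined by the first $k_t$ columns. For $i>k_t$, its true coordinate $u^v_i$ is the inner product of $U^v_i$ with an independent vector of norm at most $r$. Hoeffding's inequality gives

$$\Pr(|u^v_i|\ge1/4)\le2e^{-\nu/(32r^2)}.$$

So, except with probability $2qn\,e^{-\nu/(32r^2)}$, the $t$th touching query has $u^v\in O_{k_t}$ for every $t\le q$.

In that case, (6) shows that each modified answer equals the true answer, in both value and gradient. By induction, the two runs coincide through the $q$th touching query. Since $k_t<n$, none of these queries solves $v$.

A union bound over $v$ gives failure probability at most $3^N\big(e^{-n/2}+2qn\,e^{-\nu/(32r^2)}\big)$. Since $n\ge20N^2$, this is below $0.01$ for large $\nu$. ∎

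**Scaling.** Given the problem parameters, put $\mu=4\varepsilon L_0/L$ and use the loss $4\varepsilon\mu\,\mathcal L(z/\mu)$. Scale the sample loss in the same way. Choose

$$n=\Big\lfloor\frac{L\Delta}{112\cdot230^2L_0\varepsilon^2}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{16\sigma_0^2\varepsilon^2}.$$

By Lemma 4, Assumptions 1–2 hold for every realization of the matrices. If $z$ is $\varepsilon$-stationary for the scaled problem, then $z/\mu$ is stationary for (8) with penalty strength $\lambda/(4\varepsilon)$. For small $c_0$, condition (3) gives

$$n\ge20N^2,\qquad\lambda/(4\varepsilon)\ge\lambda_0N,\qquad q=\Theta(Q_1).$$

It therefore suffices to work with (8). A lower bound on the cost averaged over the matrices is also a lower bound on the worst-case cost.

Below, $Q$ denotes the algorithm's number of queries. We add one extra query at each output under consideration and ignore its answer. On $\mathcal E$, an output can then solve $v$ only if more than $q$ queries so far have touched $v$.

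### 6.4 Proof of Theorem 1

*Upper bound.* Dilworth's theorem [14] states that a finite partially ordered set of width $k$ can be partitioned into $k$ chains. Apply Lemma 1 to each chain.

*Lower bound.* Let $V\subseteq\mathcal W$ be a largest antichain. Give each $S\in V$ a home in $S$, and set

$$B_S=\{\alpha:\ \alpha_g\ge3\text{ for }g\in S,\ \ \alpha_g\le1\text{ for }g\notin S\},\qquad G_S=\chi_{B_S}.$$

Distinct sets $B_S$ are at distance at least $2$, so locally at most one component of $G$ is nonzero. Thus we have a gate system, and each query touches at most one block.

We claim that a point stationary for $S\in V$ solves block $S$. Every other $S'\in V$ contains a group $g\notin S$, and Lemma 5(a) gives $\alpha_g\le1/4$. Hence $G_{S'}$ vanishes near $\alpha$. The remaining gate $G_S$ is nondecreasing in each coordinate $g\in S$. Lemma 5(b) therefore gives $\alpha_g>4$ for all $g\in S$. It follows that $\alpha\in B_S$ and $G_S(\alpha)=1$. Lemma 5(c) proves the claim.

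For each $S\in V$, with probability at least $0.89$, the event $\mathcal E$ holds and the output for $S$ is stationary. In that case more than $q$ queries touch block $S$. Summing over $S$ gives

$$\mathbb EQ+|V|\ge0.89\,q\,|V|.$$

Thus $\mathbb EQ=\Omega(|V|\,Q_1)$.

*Schedules.* For the upper bound, either train each requested mask separately or serve all of $\mathcal W$ in advance. For the lower bound, use a schedule that visits an antichain of size $\min\{K,\operatorname{width}\mathcal W\}$. ∎

### 6.5 Proof of Theorem 2

*Upper bounds.* Divide a deletion schedule into consecutive segments of at most $h$ masks. When the first mask of a segment is due, the whole segment is known. Apply Algorithm 1 to it in reverse order and store the outputs. The total cost is $O(\lceil K/h\rceil Q_1)$.

For an increasing schedule, Algorithm 1 needs no lookahead. The matching lower bound, and the lower bound for $K=1$, follow from Theorem 1 with one mask.

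*The gates.* Let $K\ge2$ and $m=\lfloor K/2\rfloor$. Pair group $2i-1$ with group $2i$ for $i\le m$, and put $y_i=\alpha_{2i-1}-\alpha_{2i}$. Group $N$ is unpaired and is the home of every block.

With $\vartheta(t)=\frac\pi2(1-\beta(|t|))$, define a smooth curve $\gamma=(\gamma_{-1},\gamma_0,\gamma_1)$ of nonnegative unit vectors by

$$\gamma_0(t)=\cos\vartheta(t),\qquad\gamma_{\pm1}(t)=\mathbf 1\{\pm t>0\}\sin\vartheta(t).$$

It is constant on each of the rays $\pm t\ge1/4$, where $\gamma_{\pm1}=1$. Let $V=\{-1,0,1\}^m$, and set

$$B=\{\alpha:\alpha_{2i-1}+\alpha_{2i}\ge3\text{ for all }i\le m\},\qquad G_v(\alpha)=\chi_B(\alpha)\prod_{i=1}^m\gamma_{v_i}(y_i).$$

We check that the derivative bounds do not grow with $m$. The tensor $\Gamma(y)=\bigotimes_i\gamma(y_i)$ has norm one. Since $\langle\gamma,\gamma'\rangle=0$, the vectors $\partial_i\Gamma$ are mutually orthogonal, and so are the vectors $\partial_i\partial_j\Gamma$ with $i<j$. For any direction $d$, it follows that $\|D\Gamma[d]\|\le C\|d\|$ and

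$$\|D^2\Gamma[d,d]\|\le C\sum_id_i^2+C\Big(\sum_{i<j}d_i^2d_j^2\Big)^{1/2}\le C\|d\|^2.$$

Hence $G=\chi_B\Gamma$ defines a gate system, with $\|G\|=\chi_B$. Note also that $\chi_B$ is nondecreasing in every coordinate.

*The schedule.* Draw independent uniform signs $\omega_1,\dots,\omega_m$, independently of the loss. At step $t\le m$, delete group $2t$ if $\omega_t=1$, and group $2t-1$ otherwise. At later steps, delete the lowest-numbered remaining group. Group $N$ is never deleted.

*Claim.* For $t\le m$, a point stationary for $S_t$ solves a block $v$ with $v_i=\omega_i$ for all $i\le t$.

To prove this, first take $i>t$. Both groups in $I=\{2i-1,2i\}$ are kept. Moving along $\mathbf 1_I$ leaves $y$ fixed and does not decrease $\chi_B$. By Lemma 5(b), both coordinates exceed $4$.

Now take $i\le t$. Let $g$ be the kept group of the pair and $g'$ the deleted one. By Lemma 5(a), $|\alpha_{g'}|\le1/4$. There are two cases.

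- If $\alpha_g<2$, then $\operatorname{dist}(\alpha,B)>3/(4\sqrt2)>1/4$, so $G$ vanishes near $\alpha$.
- If $\alpha_g\ge2$, then $\omega_iy_i\ge7/4$, so $\gamma(y_i)$ is locally constant.

In both cases $DG(\alpha)\mathbf 1_{\{g\}}\ge0$, and Lemma 5(b) gives $\alpha_g>4$.

Thus $\alpha\in B$, $\|G(\alpha)\|=1$, and $\omega_iy_i>3$ for all $i\le t$. Every touched block therefore has $v_i=\omega_i$ for $i\le t$. Lemma 5(c) proves the claim.

*Counting queries.* Let phase $j$ consist of the queries after output $j-1$, up to and including the extra query at output $j$. Write $T_j$ for their number. Say that a query *agrees up to $t$* if $\omega_iy_i>0$ for all $i\le t$. Let $X_t$ count the queries in phases $1,\dots,t$ that agree up to $t$.

Every query touching the block in the claim agrees up to $t$. Lemma 6 and correctness of the algorithm therefore give $\mathbb EX_t\ge0.89q$ for all $t\le m$.

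On the other hand, the whole of phase $j$ is independent of the undisclosed signs $\omega_i$ with $i\ge j+h$. Conditionally on that phase, each of its queries agrees up to $t$ with probability at most $2^{-\max\{0,\,t-j-h+1\}}$. The sum of these bounds over $t\ge j$ is at most $h+1$. Consequently,

$$0.89\,qm\le\sum_{t=1}^m\mathbb EX_t\le(h+1)\sum_{j=1}^m\mathbb ET_j\le(h+1)(\mathbb EQ+m).$$

Since $q\ge5N^2$ and $h+1\le N$, we have $q/(h+1)\ge10$. Hence

$$\mathbb EQ\ge\frac{0.79\,qm}{h+1}=\Omega\big((K/h)\,Q_1\big).\qquad∎$$

### 6.6 Proof of Corollary 1

Let $\varepsilon$ be a sufficiently small absolute multiple of the minimum in the statement. Then (3) holds. Since $q=\Omega(L\Delta\sigma^2/\varepsilon^4)$, we also have $q\ge8T/K$.

Use the instance of Section 6.4 for the $K$ masks. Including the extra queries at $z_1,\dots,z_T$, there are at most $2T$ queries, and each touches at most one block. On $\mathcal E$, at most $2T/q\le K/4$ blocks are ever solved.

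By the claim in Section 6.4, at least $3T/4$ of the outputs are then not $\varepsilon$-stationary for their masks. By Section 4.1, each of them has $\|\mathcal P_t\|>\varepsilon$. Averaged over the hidden matrices,

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal P_t\|\ge0.99\cdot\frac34\,\varepsilon.$$

Some realization of the matrices therefore satisfies the same bound. ∎
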